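# The optimal rate of strong convergence for the split feasibility problem with multiple output sets and strongly convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a consistent split feasibility problem with $r$ output sets in Hilbert spaces, where all sets are level sets of finite, lower semicontinuous, strongly convex functions. We construct a self-adaptive viscosity algorithm with closed-form steps and prove that it converges strongly, without assuming bounded subdifferentials. Under a closed range condition on the operators, which is automatic in finite dimension, the distance to the limit after $n$ iterations is $O(n^{-1/2^{r+1}})$. Neither a Slater point nor an error bound is assumed. Examples show that no first-order method, deterministic or randomized, has a better dimension-free worst-case order, and that no uniform rate exists if the closed range condition is dropped.

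**Key-Words:** split feasibility problem with multiple output sets, viscosity method, self-adaptive step size, ball-relaxation, strong convergence, optimal rate.

## 1 Introduction

Given real Hilbert spaces $H,H_1,\dots,H_r$, bounded linear operators $A_j:H\to H_j$, and closed convex sets $C_i\subset H$, $Q_j\subset H_j$, the multiple-sets split feasibility problem with multiple output sets asks for a point of

$$S=\bigcap_{i=1}^tC_i\cap\bigcap_{j=1}^rA_j^{-1}(Q_j),\qquad t,r\ge1.\tag{1}$$

It contains the split feasibility problem [1], its multiple-sets version [2], and the problem of Reich, Truong and Mai [3], in which $t=1$.

The basic method is the CQ algorithm [4]. Its projections can be replaced by projections onto half-spaces [5] or balls [6], and its step size can be chosen without operator norms [7]. Relaxed algorithms for several output sets are studied in [8, 9, 10].

Zhang and Guan [10] treat (1) when the sets are level sets of strongly convex functions whose subdifferentials are bounded on bounded sets. For a contraction $g$, their iteration is

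$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\Big(y_n-\frac{\rho_n\|r_n\|^2}{\|\Delta_n^*r_n\|^2+\theta_n}\Delta_n^*r_n\Big).\tag{2}$$

Here $\Delta_n$ is $I$ or one of the $A_j$, and $r_n=(I-P_{B_n})\Delta_ny_n$ for a ball $B_n$ containing the corresponding constraint set. Their main theorem states that $x_n$ converges strongly to the point $z=P_Sg(z)$. It gives no rate.

The closest estimates for the distance to the limit need further structure.

- Wang and Pong [11] project onto a set of the form (1) in $\mathbb R^n$, using exact projections onto the individual sets. They assume a relative interior condition, cone reducibility and a genericity condition.
- Barros, Guigues, Behling and Santos [12] study Halpern iterations in $\mathbb R^n$ under a Hölder error bound with exponent $\vartheta$. They obtain the order $n^{-\vartheta/(4-2\vartheta)}$.
- Switching subgradient methods have order $n^{-1/2}$ when the objective and the constraints are strongly convex on the whole space [13, 14]. The functions $q_j\circ A_j$ arising from $Q_j=\{q_j\le0\}$ lack this property unless $A_j$ is bounded below.

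In this paper we determine the best possible rate of convergence to $z$ for the class of problems in [10]. We use a new algorithm, which has no inertial term and needs no operator norms.

1. The algorithm converges strongly to $z$ under the hypotheses of [10] on the problem, with the boundedness of the subdifferentials removed (Theorem 3.1).
2. Suppose that some point satisfies all output constraints, with all but $d$ of them strict, and that the operators of those $d$ constraints satisfy a closed range condition. For $d\ge1$, a parameter choice depending only on $d$ gives
$$\|x_n-z\|=O\big(n^{-1/2^{d+1}}\big).$$
The case $d=r$ requires no strict inequality. For $d=0$ the same bound holds with a sufficiently large constant parameter. One fixed choice of parameters attains all these rates up to a logarithm (Theorem 3.2).
3. For every $d$, this order is the best dimension-free worst-case order among methods that use values and subgradients. Without the closed range condition there is no uniform rate (Theorem 4.1).

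For $d\ge1$, the exponent supplied by [12] is at most $1/(2^{d+2}-2)$ on our examples, even with exact projections. For $d=1$ this is $1/6$, compared with our $1/4$. Moreover, when $g(z)\ne z$, iteration (2) never has order $n^{-a}$ with $a>1/3$ (Proposition 4.1). For $d=0$ our exponent is $1/2$.

Several ingredients are borrowed. Switching between objective and constraint steps is due to Polyak [15], and restarts of such schemes appear in [13]. Keeping each residual orthogonal to the sum of its predecessors is an idea found in the work of Blackwell [16] and Nemirovski [17]. Lemma 2.2 adapts Nesterov's analysis of normalized subgradients [18, Section 3.2]. Strong convergence without bounded subdifferentials is known for a Haugazeau-type method [19].

Error bounds with exponent $2^{-d}$ go back to Wang and Pang [20] for convex quadratic systems. They were recently proved in finite dimension for strongly convex functions composed with affine maps [21]. Lemma 3.3 is a Hilbert space form of that bound, and we claim no novelty for its exponent. The lower bounds build on the functions of Nemirovski and Yudin [22] and the string-guessing argument of [23].

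Section 2 collects the tools. Section 3 contains the algorithm and the convergence theorems, and Section 4 contains the worst-case examples.

## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$ and $a^+=\max\{a,0\}$.

**Definition 2.1** A function $f:H\to\mathbb R$ is $\gamma$-strongly convex, where $\gamma>0$, if $f-\frac\gamma2\|\cdot\|^2$ is convex.

**Lemma 2.1** [24] Let $f:H\to\mathbb R$ be lower semicontinuous and $\gamma$-strongly convex. Then $f$ is locally Lipschitz, weakly lower semicontinuous and subdifferentiable everywhere. For $x,y\in H$ and $\zeta\in\partial f(y)$,

$$f(x)\ge f(y)+\langle\zeta,x-y\rangle+\frac\gamma2\|x-y\|^2,\tag{3}$$

$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\frac\gamma8\|x-y\|^2.\tag{4}$$

The next lemma replaces the boundedness of the subdifferentials.

**Lemma 2.2** Let $f$ be as in Lemma 2.1 and $G$-Lipschitz on the closed ball with center $b$ and radius $\rho$. If $f(b)\le0<f(y)$, $\zeta\in\partial f(y)$ and $\|\zeta\|>G$, then

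$$\frac{\langle\zeta,y-b\rangle}{\|\zeta\|}\ge\tau:=\min\Big\{\frac\rho2,\frac{\gamma\rho^2}{8G}\Big\}.\tag{5}$$

**Proof** Subgradients at interior points of the ball have norm at most $G$, so $\|y-b\|\ge\rho$. Let $\pi$ be the left side of (5). It is positive by (3). Suppose that $\pi\le\rho/2$, and put $b'=b+\pi\zeta/\|\zeta\|$. Then $\langle\zeta,b'-y\rangle=0$ and $\|b'-y\|\ge\rho/2$. By (3), $G\pi\ge f(b')\ge\gamma\rho^2/8$. □

We shall work with points $\mathbf x=(x,y_1,\dots,y_r)\in H\times H_1\times\dots\times H_r$. For weights $w_j\ge1$, put

$$\|\mathbf x\|_w^2=\|x\|^2+\sum_jw_j\|y_j\|^2,\qquad R\mathbf x=(A_1x-y_1,\dots,A_rx-y_r).$$

The space $H_1\times\dots\times H_r$ carries its usual, unweighted norm.

**Definition 2.2** For $0\ne s=(s_1,\dots,s_r)\in H_1\times\dots\times H_r$, set

$$\Pi_s\mathbf x=\mathbf x-\frac{\langle s,R\mathbf x\rangle}{\|\mathbf n\|_w^2}\mathbf n,\qquad \mathbf n=\Big(\sum_jA_j^*s_j,-\frac{s_1}{w_1},\dots,-\frac{s_r}{w_r}\Big).$$

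Let $\Pi_0$ be the identity.

**Lemma 2.3** Let $\Lambda\ge1+\sum_j\|A_j\|^2$, $s\ne0$ and $R\mathbf p=0$. Then $\langle s,R\Pi_s\mathbf x\rangle=0$ and

$$\|\Pi_s\mathbf x-\mathbf p\|_w^2\le\|\mathbf x-\mathbf p\|_w^2-\frac{\langle s,R\mathbf x\rangle^2}{\Lambda\|s\|^2}.$$

**Proof** We have $\langle\mathbf n,\mathbf x\rangle_w=\langle s,R\mathbf x\rangle$ and $0<\|\mathbf n\|_w^2\le\Lambda\|s\|^2$. Thus $\Pi_s$ is the $\|\cdot\|_w$-orthogonal projection onto a hyperplane containing $\mathbf p$. The claim follows from Pythagoras' theorem. □

## 3 Algorithm and its convergence

Let

$$C_i=\{x\in H:c_i(x)\le0\},\qquad Q_j=\{y\in H_j:q_j(y)\le0\}.$$

The following assumptions are in force throughout this section.

**(A1)** $S\ne\emptyset$.

**(A2)** The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are lower semicontinuous and strongly convex. Their values and one subgradient can be computed at every point.

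Let $\gamma$ be a common constant of strong convexity. Put

$$c=\max_ic_i,\qquad C=\{c\le0\},\qquad K=\bigcap_jA_j^{-1}(Q_j).$$

Then $S=C\cap K$, the function $c$ is $\gamma$-strongly convex, and a subgradient of a maximizing $c_i$ is a subgradient of $c$.

Let $g:H\to H$ be a contraction with coefficient $\kappa\in[0,1)$, and put $F=I-g$. The unique fixed point $z$ of $P_Sg$ is characterized by

$$z\in S,\qquad\langle Fz,x-z\rangle\ge0\quad\text{for all }x\in S.\tag{6}$$

For the rates we need one more condition, indexed by $d\in\{0,\dots,r\}$.

**(R$_d$)** There is a set $J\subset\{1,\dots,r\}$ with $d$ elements such that:

1. for some $\bar p\in K$ and $\sigma>0$, we have $q_j(A_j\bar p)\le-\sigma$ for all $j\notin J$;
2. for every nonempty $E\subset J$, the operator $x\mapsto(A_jx)_{j\in E}$ has closed range.

Put $Z_E=\bigcap_{j\in E}\ker A_j$ and $Z_\emptyset=H$. By the open mapping theorem, part 2 gives $\omega>0$ such that

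$$\operatorname{dist}(x,Z_E)\le\omega\max_{j\in E}\|A_jx\|\qquad(x\in H,\ \emptyset\ne E\subset J).\tag{7}$$

For $d=r$, part 1 holds with $\bar p=z$. In particular, (R$_r$) is automatic if $H$ is finite-dimensional or if all $H_j$ are. For $d=0$, part 2 is void.

**Algorithm 3.1** Choose $x_0\in H$, $\nu\in(0,1]$ and a nondecreasing sequence $\{L_m\}$ with $1\le L_m\le m$. Take $\xi_0\in\partial c(x_0)$ and form the ball

$$B=\Big\{x:c(x_0)+\langle\xi_0,x-x_0\rangle+\frac\gamma2\|x-x_0\|^2\le0\Big\}\supset C.$$

Put $u_0=P_Bx_0$. Stage $m=1,2,\dots$ computes $u_m$ from $u_{m-1}$, using

$$N=2^m,\quad L=L_m,\quad\alpha=\frac LN,\quad\eta=N^{-\nu}+\alpha,\quad h=\sqrt{NL\eta},\quad\beta_k=\frac h{N+k}.$$

Start the stage with $x=u_{m-1}$, $y_j=A_jx$, $w_j=1$, $s=0$ and $\delta=\alpha\eta$. Iteration $k=1,2,\dots$ consists of step 1 followed by exactly one of steps 2–4.

1. Replace $\mathbf x$ by $\Pi_s\mathbf x$. Denote the result by $(x^k,y_1^k,\dots,y_r^k)$, and put $e^k=R\mathbf x$.

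2. *Output step.* If $q_j(y_j)>1/N$ for some $j$, choose one such $j$ and $\zeta\in\partial q_j(y_j)$. Set
$$\ell=\max\Big\{\frac{q_j(y_j)}{\|\zeta\|},\frac{\beta_k}{\sqrt{w_j}}\Big\},\qquad y_j\leftarrow y_j-\ell\frac\zeta{\|\zeta\|},\qquad w_j\leftarrow w_j\Big(1+\min\Big\{1,\frac{\gamma\ell}{2\|\zeta\|}\Big\}\Big).$$

3. *Coupling step.* Otherwise, if $\|e^k\|^2>\delta$, set $\mathbf x\leftarrow\Pi_{e^k}\mathbf x$ and $\delta\leftarrow(1+1/N)\delta$.

4. *Main step.* Otherwise set $x\leftarrow x-\alpha v^k$, with $v^k$ chosen as follows.
   - If $c(x^k)\le0$, take $v^k=Fx^k$ and set $s\leftarrow s+e^k$. We call this a *viscosity step*, since the new $x$ is $\alpha g(x^k)+(1-\alpha)x^k$.
   - If $c(x^k)>0$, take $v^k=\xi/\max\{1,\|\xi\|\}$ with $\xi\in\partial c(x^k)$.

The stage ends with its $N$th main step, and $u_m$ is the mean of $P_Bx^k$ over the main steps. For $n\ge1$, define $x_n=u_m$, where $m$ is the number of stages completed in the first $n$ iterations of the whole algorithm.

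In step 2 we have $\zeta\ne0$, because $Q_j\ne\emptyset$. An iteration evaluates each constraint function at most once, needs at most one subgradient or one value of $g$, and applies each $A_j$ and $A_j^*$ at most twice.

We now fix some constants for the analysis. Let $\Lambda$ be as in Lemma 2.3, and let $D\ge\max\{1,\operatorname{diam}B\}$. Choose $\rho\in(0,1]$ and $G\ge\max\{1,\|Fz\|\}$ such that $c$ and the $q_j$ are $G$-Lipschitz on the closed balls of radius $\rho$ about $z$ and $A_jz$, respectively. With $\tau$ from (5), put

$$\rho_1=\frac{\tau}{2\sqrt\Lambda},\qquad a=\min\Big\{\frac{1-\kappa}2,\frac\gamma{4G},\frac\tau{2D^2}\Big\},\qquad K_0=\{p\in K:\|p-z\|\le\rho_1\}.$$

The only further condition on the parameters is

**(C1)** $L_m\ge4\Lambda/a$ for all sufficiently large $m$.

The choice $L_m=m$ always satisfies (C1), so none of these constants has to be known.

**Theorem 3.1** Assume (A1), (A2) and (C1). Then every stage of Algorithm 3.1 is finite, and $x_n$ converges strongly to the solution $z$ of (6).

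**Theorem 3.2** Assume in addition (R$_d$). There is a constant $M$, depending only on $r,\gamma,\kappa,\Lambda,D,\rho,G,\omega,\sigma,\|\bar p-z\|$ and $\{L_m\}$, such that the following hold for $n\ge2$.

1. If $d\ge1$ and $\nu=2^{-d}$, then
$$\|x_n-z\|\le Mn^{-1/2^{d+1}}.\tag{8}$$
The same is true for $d=0$ and $\nu=1$, provided that $\{L_m\}$ is bounded.
2. If $\nu=1$, then, whatever the value of $d$,
$$\|x_n-z\|\le M\Big(\frac{\log n}n\Big)^{1/2^{d+1}}.\tag{9}$$

The proofs use four lemmas. Below, $M$ denotes a positive constant that may change from line to line. In Lemmas 3.1 and 3.2 it depends only on $r,\gamma,\kappa,\Lambda,D,\rho,G$. Afterwards it may depend on all quantities listed in Theorem 3.2.

Since $\alpha\le1/2$ and $\max\{\alpha,1/N\}\le\eta\le3/2$, we have

$$1\le L\le h,\qquad\beta_k\le1,\qquad\sum_{k\ge1}\beta_k^2\le L\eta,\qquad N\alpha^2\le L\eta.\tag{10}$$

Consider the first $T$ iterations of a stage. Let $\mathcal I$ be the set of main steps among them, let $\mathcal V\subset\mathcal I$ be the set of viscosity steps, and put $V=|\mathcal V|$. Let $\bar x$ and $\bar y_j$ be the means of $x^k$ and $y_j^k$ over $\mathcal V$. If $V=0$, put $\bar x=z$ and $\bar y_j=A_jz$.

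For $p\in K_0$, define the *gain* $\Gamma_k(p)$ of iteration $k$ as follows:

- for an output step, $\Gamma_k(p)=w_j\ell\pi_k$, where $\pi_k=\langle\zeta,y_j^k-A_jp\rangle/\|\zeta\|$ and $w_j$ is the weight before the update;
- for a coupling step, $\Gamma_k(p)=\|e^k\|^2/\Lambda$;
- for a main step, $\Gamma_k(p)=0$.

By (3), in an output step

$$\pi_k\ge\frac{q_j(y_j^k)+\frac\gamma2\|y_j^k-A_jp\|^2}{\|\zeta\|}\ge\frac1{N\|\zeta\|}.\tag{11}$$

Thus all gains are nonnegative. Put

$$\Gamma(p)=\sum_{k\le T}\Gamma_k(p),\qquad\Delta(p)=\|p-z\|^2+c(p)^++\frac VN\langle Fz,p-\bar x\rangle^+.$$

**Lemma 3.1** For every $p\in K_0$ we have $\Gamma(p)\le ML$. If the $T$ iterations complete stage $m$, then

$$\|u_m-z\|^2+\frac{\Gamma(p)}{2aL}\le\frac\Lambda{aL}\|u_{m-1}-z\|^2+M\big(\eta+\Delta(p)\big).\tag{12}$$

**Proof** Put $\mathbf p=(p,A_1p,\dots,A_rp)$ and $\Psi=\|\mathbf x-\mathbf p\|_w^2$, always with the current weights. Initially $\Psi\le\Lambda\|u_{m-1}-p\|^2$. By Lemma 2.3, step 1 does not increase $\Psi$, and a coupling step decreases it by at least $\Gamma_k(p)$.

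Consider an output step. Write $y=y_j^k$, $b=A_jp$, $w=w_j$ and $\varsigma=\gamma\ell/(2\|\zeta\|)$, and let $y',w'$ be the updated values. By (11) and the definition of $\ell$,

$$\ell\pi_k\ge\frac{\ell q_j(y)}{\|\zeta\|}+\varsigma\|y-b\|^2,\qquad\ell^2\le\frac{\ell q_j(y)}{\|\zeta\|}+\frac{\beta_k^2}w.$$

Hence

$$\|y'-b\|^2=\|y-b\|^2-2\ell\pi_k+\ell^2\le(1-\varsigma)\|y-b\|^2-\ell\pi_k+\frac{\beta_k^2}w.$$

Since $w\le w'\le2w$ and $w'(1-\varsigma)\le w$, it follows that

$$w'\|y'-b\|^2\le w\|y-b\|^2-\Gamma_k(p)+2\beta_k^2.$$

A main step changes $\Psi$ by $-2\alpha\langle v^k,x^k-p\rangle+\alpha^2\|v^k\|^2$. Here $\|v^k\|\le G+2D$, because $F$ is $2$-Lipschitz and is evaluated only in $C\subset B$. Summing over all iterations and using (10), we get

$$\Gamma(p)+2\alpha\sum_{k\in\mathcal I}\langle v^k,x^k-p\rangle\le\Lambda\|u_{m-1}-p\|^2+ML\eta.\tag{13}$$

We estimate the inner products in three cases.

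*Case A: $k\in\mathcal V$.* Then

$$\begin{aligned}\langle Fx^k-Fz,x^k-p\rangle&\ge(1-\kappa)\|x^k-z\|^2-2\|x^k-z\|\|p-z\|\\&\ge\frac{1-\kappa}2\|x^k-z\|^2-\frac2{1-\kappa}\|p-z\|^2.\end{aligned}$$

*Case B: $c(x^k)>0$ and $\|\xi\|\le G$.* By (3),

$$\langle\xi,x^k-p\rangle\ge\frac\gamma2\|x^k-p\|^2-c(p)^+\ge\frac\gamma4\|x^k-z\|^2-\frac\gamma2\|p-z\|^2-c(p)^+.$$

The vector $v^k$ is $\xi$ divided by a number in $[1,G]$.

*Case C: $c(x^k)>0$ and $\|\xi\|>G$.* Lemma 2.2 gives $\langle v^k,x^k-p\rangle\ge\tau-\rho_1\ge\tau/2$.

Since $\|P_Bx^k-z\|\le\min\{\|x^k-z\|,D\}$, the three cases yield

$$\frac1N\sum_{k\in\mathcal I}\langle v^k,x^k-p\rangle\ge\frac aN\sum_{k\in\mathcal I}\|P_Bx^k-z\|^2-M\Delta(p).\tag{14}$$

We have $u_{m-1},\bar x,z\in B$, $\|p-z\|\le\rho_1$ and $c(p)\le G\rho_1$. Therefore $\Delta(p)\le M$, and (13)–(14) give $\Gamma(p)\le ML$.

If the stage is complete, the first term on the right of (14) is at least $a\|u_m-z\|^2$, by convexity. Insert (14) into (13), use $\|u_{m-1}-p\|^2\le2\|u_{m-1}-z\|^2+2\|p-z\|^2$, and divide by $2aL$. This gives (12). □

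**Lemma 3.2** For every $p\in K_0$,

$$T\le MN\log\Big(2+\frac{\Gamma(p)}{L\eta}\Big).\tag{15}$$

Consequently, stage $m$ ends after $T_m\le Mm2^m$ iterations. Moreover, with $X=L\eta+\Lambda\Gamma(z)\le ML$,

$$\bar x\in C,\qquad q_j(\bar y_j)\le\frac1N,\qquad V\|A_j\bar x-\bar y_j\|\le\sqrt{\frac{VX}N}.\tag{16}$$

**Proof** Write $\Gamma=\Gamma(p)$. A coupling step increases $N\delta$ by $\delta<\Lambda\Gamma_k(p)$. Thus, throughout the $T$ iterations,

$$N\delta\le L\eta+\Lambda\Gamma.\tag{17}$$

Initially $N\delta=L\eta$, and each coupling step multiplies $\delta$ by $1+1/N$. So there are at most $2N\log(1+\Lambda\Gamma/(L\eta))$ coupling steps.

By (11), an output step increases $w_j$ by at most $\gamma w_j\ell/(2\|\zeta\|)\le\gamma N\Gamma_k(p)/2$. Therefore

$$\frac{w_j}{h^2}\le1+\frac{\gamma\Gamma}{2L\eta}.\tag{18}$$

We divide the output steps into three classes.

*Class 1: $\|\zeta\|>G$.* Lemma 2.2 with $b=A_jz$ gives $\pi_k\ge\tau-\sqrt\Lambda\rho_1=\tau/2$. Hence $\Gamma_k(p)\ge\beta_k\tau/2$. By Lemma 3.1 and (10), the sum of $\beta_k$ over this class is at most $2\Gamma/\tau\le Mh$.

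*Class 2: $\|\zeta\|\le G$ and $w_j<h^2$.* We use $\sqrt{1+\mu}\ge1+\mu/3$ for $\mu\in[0,1]$, together with $\beta_k\le1\le w_j$. The step increases $\sqrt{w_j}$ by at least

$$\frac{\sqrt{w_j}}3\min\Big\{1,\frac{\gamma\beta_k}{2G\sqrt{w_j}}\Big\}\ge\frac{\beta_k}3\min\Big\{1,\frac\gamma{2G}\Big\}.$$

Weights never decrease, and $w_j\le2h^2$ after such a step. Hence the sum of $\beta_k$ over this class is also at most $Mh$.

*Class 3: $\|\zeta\|\le G$ and $w_j\ge h^2$.* Here $\ell\ge1/(NG)$, so $w_j$ is multiplied by at least $1+\min\{1,\gamma/(2G^2N)\}$. By (18), this class has at most $MN\log(2+\Gamma/(L\eta))$ members.

There are at most $N$ main steps. Hence the number $T'$ of iterations outside Classes 1 and 2 satisfies $T'\le MN\log(2+\Gamma/(L\eta))$. Since $\beta_k$ is decreasing,

$$Mh\ge\sum_{k=T'+1}^T\beta_k\ge h\log\frac{N+T+1}{N+T'+1}.$$

This proves (15). As $\Gamma/(L\eta)\le M/\eta\le MN$, every initial part of the stage has length at most $Mm2^m$. So the stage is finite, with the stated bound.

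The first two assertions of (16) follow from convexity. For the third, step 1 makes each $e^k$ orthogonal to the current $s$. By (17) with $p=z$, the final value $s=\sum_{k\in\mathcal V}e^k$ therefore satisfies

$$\|s\|^2=\sum_{k\in\mathcal V}\|e^k\|^2\le\frac{VX}N.$$

Its $j$th component is $V(A_j\bar x-\bar y_j)$. □

**Proof of Theorem 3.1** The stages are finite by Lemma 3.2. For the complete stage $m$, put

$$\hat x_m=z+\frac VN(\bar x-z),\qquad\hat y_{j,m}=A_jz+\frac VN(\bar y_j-A_jz).$$

By (16),

$$\hat x_m\in C,\qquad q_j(\hat y_{j,m})\le2^{-m},\qquad\|A_j\hat x_m-\hat y_{j,m}\|\le M\sqrt m\,2^{-m}.$$

The set $C$ is bounded and weakly closed, and each $q_j$ is weakly lower semicontinuous. Hence every weak cluster point of $\{\hat x_m\}$ lies in $S$. By (6),

$$\Delta(z)=\langle Fz,z-\hat x_m\rangle^+\to0\qquad(m\to\infty).$$

Also $\eta\to0$, and $\|u_m-z\|\le D$. Taking $p=z$ in (12) and using (C1), we obtain

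$$\limsup_m\|u_m-z\|^2\le\frac14\limsup_m\|u_m-z\|^2.$$

Thus $u_m\to z$, and so $x_n\to z$. □

For the rest of this section, assume (R$_d$) and put $\theta=2^{-d}$.

**Lemma 3.3** If $\|x-z\|\le\rho_1$, $0<\varepsilon\le1$ and $q_j(A_jx)\le\varepsilon$ for all $j$, then $\operatorname{dist}(x,K)\le M\varepsilon^\theta$.

**Proof** Put $f_j=q_j\circ A_j$, $p=P_Kx$, $v=x-p$, and $v_E=P_{Z_E}v$ for $E\subset J$. Then $\|p-z\|\le\rho_1$ and $\|v_E\|\le\|v\|\le\rho_1$. Each $f_j$ is $G\sqrt\Lambda$-Lipschitz on the ball of radius $2\rho_1$ about $z$.

Starting from $E=\emptyset$, we enlarge $E$ while maintaining

$$\|v-v_E\|\le M\varepsilon^{2^{-|E|}}.\tag{19}$$

This estimate implies $f_j(p+v_E)\le M\varepsilon^{2^{-|E|}}$ for all $j$.

Suppose that $f_j(p+v_E/2)>0$ for some $j\in J$. Then $j\notin E$, since $f_j(p)\le0$. By (4),

$$\frac\gamma8\|A_jv_E\|^2\le\frac12f_j(p+v_E)\le M\varepsilon^{2^{-|E|}}.$$

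Put $E'=E\cup\{j\}$. Since $Z_{E'}\subset Z_E$, the vector $v_{E'}$ is the projection of $v_E$ onto $Z_{E'}$. By (7), $\|v_E-v_{E'}\|\le\omega\|A_jv_E\|$. Hence (19) holds for $E'$.

After at most $d$ enlargements, the point $x'=p+v_E/2$ satisfies $f_j(x')\le0$ for all $j\in J$. By convexity, it also satisfies $f_j(x')\le\varepsilon':=M\varepsilon^\theta$ for all $j$. Therefore

$$x''=\frac{\sigma x'+\varepsilon'\bar p}{\sigma+\varepsilon'}\in K,\qquad\|x''-x'\|\le M\varepsilon^\theta.$$

Finally,

$$\|v\|\le\|x-x''\|\le\frac12\|v\|+\frac12\|v-v_E\|+M\varepsilon^\theta,$$

and (19) completes the proof. □

The next lemma takes the place of Lagrange multipliers, which need not exist. Its exponent does not deteriorate when the input constraints are added, because the comparison point $p$ may differ from $z$.

**Lemma 3.4** Let $x\in C$ and $\varepsilon>0$. Suppose that there are $y_j\in H_j$ with $q_j(y_j)\le\varepsilon$ and $\|A_jx-y_j\|\le\varepsilon$ for all $j$. Then some $p\in K_0$ satisfies

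$$\max\big\{\|p-z\|^2,\ c(p),\ \langle Fz,p-x\rangle\big\}\le M\varepsilon^\theta.\tag{20}$$

Moreover, $\langle Fz,z-x\rangle\le M\varepsilon^{\theta/2}$.

**Proof** Since $\langle Fz,z-x\rangle\le GD$, both assertions hold with $p=z$ if $\varepsilon$ exceeds a fixed positive constant. They also hold if $x=z$. We may thus assume that $x\ne z$ and $\varepsilon\le\varepsilon_0$, where the constant $\varepsilon_0\le\rho/(2+2G)$ is chosen below. The second assertion then follows from (20), so it suffices to prove (20).

Put $\mu=\min\{1,\rho_1/\|x-z\|\}\ge\rho_1/D$ and

$$x'=z+\mu(x-z),\qquad y_j'=A_jz+\mu(y_j-A_jz).$$

Then $x'\in C$, $q_j(y_j')\le\varepsilon$ and $\|A_jx'-y_j'\|\le\varepsilon$. Both $A_jx'$ and $y_j'$ lie within $\rho$ of $A_jz$, so $q_j(A_jx')\le(1+G)\varepsilon\le1$. By Lemma 3.3, the point $p'=P_Kx'\in K_0$ satisfies

$$\|p'-x'\|\le M\varepsilon^\theta,\qquad c(p')\le M\varepsilon^\theta.$$

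*Case A: $(z+p')/2\in C$.* This midpoint lies in $S$, so (6) gives $\langle Fz,p'-z\rangle\ge0$. Hence

$$\mu\langle Fz,z-x\rangle=\langle Fz,z-x'\rangle\le\langle Fz,p'-x'\rangle\le M\varepsilon^\theta,$$

and (20) holds with $p=z$.

*Case B: $(z+p')/2\notin C$.* By (4), $\frac\gamma8\|p'-z\|^2\le\frac12c(p')\le M\varepsilon^\theta$. Thus $\|x'-z\|\le M\varepsilon^{\theta/2}$. Choose $\varepsilon_0$ so that this bound is smaller than $\rho_1$. Then $\mu=1$ and $x'=x$, and (20) holds with $p=p'$. □

**Proof of Theorem 3.2** We claim that, for each complete stage, some $p\in K_0$ satisfies

$$\Delta(p)\le MN^{-\theta}+MN^{-\theta/2}\big(L\eta+\Gamma(p)\big).\tag{21}$$

If $V=0$, take $p=z$. Otherwise let $X$ be as in Lemma 3.2.

*Case A: $V\ge NX$.* By (16), Lemma 3.4 applies to $\bar x$ with $\varepsilon=1/N$. It provides $p$ with $\Delta(p)\le MN^{-\theta}$.

*Case B: $0<V<NX$.* By (16), Lemma 3.4 applies with $\varepsilon=\sqrt{X/(NV)}>1/N$. Since $V/N=X/(N\varepsilon)^2$,

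$$\Delta(z)\le M\frac VN\varepsilon^{\theta/2}=MXN^{-\theta/2}(N\varepsilon)^{\theta/2-2}\le MXN^{-\theta/2}.$$

Thus (21) holds with $p=z$, and the claim is proved.

Write $\eta_m$ for the value of $\eta$ in stage $m$, and put $\chi_m=\eta_m+2^{-m\theta}$. Insert (21) into (12). Since $LN^{-\theta/2}\le m2^{-m\theta/2}\to0$, the term containing $\Gamma(p)$ can be absorbed into the left side for large $m$. Together with (C1), this gives an index $m_0\ge2$, depending only on the quantities listed in the theorem, such that

$$\|u_m-z\|^2+\frac{\Gamma(p)}{4aL}\le\frac14\|u_{m-1}-z\|^2+M\chi_m\qquad(m\ge m_0).\tag{22}$$

As $\{L_m\}$ is nondecreasing and $\nu,\theta\le1$, we have $\chi_{m-1}\le2\chi_m$. The ratios $b_m=\|u_m-z\|^2/\chi_m$ therefore satisfy $b_m\le\frac12b_{m-1}+M$ for $m\ge m_0$. For $m<m_0$ they are at most $2^{m_0}D^2$. Hence

$$\|u_m-z\|^2\le M\chi_m\qquad(m\ge1).\tag{23}$$

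Returning to (22), we get $\Gamma(p)\le ML\chi_m$ for $m\ge m_0$. If $\nu\le\theta$, then $\chi_m\le2\eta_m$, and Lemma 3.2 yields

$$T_m\le M2^m\qquad(m\ge1).\tag{24}$$

Let $m$ stages be completed in the first $n$ iterations. If $m=0$, then $n\le M$ and the conclusions follow from $\|u_0-z\|\le D$. Otherwise

$$2^m\le n<T_1+\dots+T_{m+1}.$$

In part 1 we have $\nu=\theta$ and $L_m2^{-m}\le M2^{-m\theta}$. So $\chi_m\le M2^{-m\theta}$, while (24) gives $n\le M2^m$. Now (23) gives (8).

In part 2, first let $d\ge1$. Again $\chi_m\le M2^{-m\theta}$. Lemma 3.2 gives $n\le Mm2^m\le M2^m\log n$, and (9) follows. For $d=0$, (24) applies, and $\chi_m\le3m2^{-m}\le M(\log n)/n$. This gives (9) again. □

## 4 Worst-case examples

This section tests the estimates of Section 3 on explicit problems; no numerical experiments are reported. By a *first-order method with $n$ queries* we mean any deterministic or randomized procedure that evaluates each constraint function, together with one subgradient, at no more than $n$ points, and then returns a point $\hat x$. It may know $g$ and the operators completely. The subgradient selection is part of the problem. The first $n$ iterations of Algorithm 3.1 form such a method with $n+1$ queries.

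**Theorem 4.1** Let a first-order method with $n\ge1$ queries be given.

1. Let $r\ge1$ and $0\le d\le r$. There is a finite-dimensional problem with $t=1$ and constant $g$, satisfying (A1), (A2) and (R$_d$), on which
$$\mathbb E\|\hat x-z\|\ge\frac1{32}n^{-1/2^{d+1}}.$$
For $x_0=0$, the constants $\gamma,\kappa,\Lambda,D,\rho,G,\omega,\sigma,\|\bar p-z\|$ can be chosen to depend only on $r$.
2. There is a problem with $t=r=1$ and constant $g$, satisfying (A1) and (A2), on which $\mathbb E\|\hat x-z\|\ge1/16$. The operator $A_1$ is a fixed operator with nonclosed range. For $x_0=0$, the constants $\gamma,\kappa,\Lambda,D,\rho,G$ are absolute.

Both parts rest on the same pair of functions. Put $P=4n$, let $Y$ be a Hilbert space, and let $b\in\{-1,1\}^P$. For $(v,y)\in\mathbb R^P\times Y$, define $\phi_b(v)=\max_i(-b_iv_i)$ and

$$f_{b,0}(v,y)=\max\Big\{\phi_b(v),-\frac1{2P}\Big\}+\frac{\|v\|^2+\|y\|^2}2+\frac3{8P},$$

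$$f_{b,1}(v,y)=\phi_b(v)+\frac{\|v\|^2+\|y\|^2}2+\frac3{8P}.$$

Both functions are $1$-strongly convex, and

$$\{f_{b,0}\le0\}=\Big\{\Big(\frac b{2P},0\Big)\Big\},\qquad f_{b,1}\Big(\frac bP,y\Big)\le0\quad\text{if }\|y\|\le\frac1{2\sqrt P}.\tag{25}$$

The second assertion follows by substitution. For the first, put $\mu=\min_ib_iv_i$. Then $\|v\|^2\ge P(\mu^+)^2$, and

$$-\min\Big\{\mu,\frac1{2P}\Big\}+\frac P2(\mu^+)^2+\frac3{8P}\ge0,$$

with equality only for $\mu=1/(2P)$. Equality in both inequalities forces $v=b/(2P)$.

**Lemma 4.1** Consider problems indexed by $(b,\iota)$, $\iota\in\{0,1\}$, which differ only in that one constraint function is $f_{b,\iota}$. Suppose that their solutions satisfy $\|z_{b,0}-z_{b,1}\|\ge\varrho$ for every $b$. For a suitable subgradient selection, every first-order method with $n$ queries has $\mathbb E\|\hat x-z\|\ge\varrho/4$ on one of these problems.

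**Proof** At a query $(v,y)$, scan the indices in order of decreasing $|v_i|$, breaking ties by index. Stop at the first $i$ with $b_iv_i\le0$. If the scan stops, then $\phi_b(v)=-b_iv_i\ge0$. The two functions then have the same value and the common subgradient $(v-b_ie_i,y)$, which we select. This answer depends only on the signs inspected. At all other points, fix any subgradient.

Let $b$ be uniformly distributed. Run the method for both values of $\iota$ with the same internal randomness. The runs coincide until a scan fails to stop. Until then, the signs not yet inspected are conditionally independent and uniform, so each newly inspected sign stops the scan with probability at least $1/2$. Each query therefore inspects at most two new signs in expectation.

If a scan fails to stop, all $P$ signs have been inspected. By Markov's inequality, this happens within $n$ queries with probability at most $2n/P=1/2$. Otherwise the outputs agree, and the two errors add up to at least $\varrho$. Averaging over $b$ and $\iota$ proves the claim. □

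We also use the following observation. If $g\equiv u$, then $z=P_Su$, and $\|z-u\|\le\|p-u\|$ gives

$$2\langle u,z\rangle\ge2\langle u,p\rangle-\|p\|^2\qquad(p\in S).\tag{26}$$

**Example 4.1 (proof of Theorem 4.1, part 1)** Let $H=\mathbb R^P\times\mathbb R^{d+1}$, with points $x=(v,s_1,\dots,s_{d+1})$. Let $e$ be the last coordinate vector, and take $g\equiv(d+3)e$ and $Y=\mathbb R$.

If $d=0$, put $c=f_{b,\iota}$. If $d\ge1$, put

$$c(x)=\|x\|^2-(d+3)s_d-\frac1{4P},\qquad A_1x=(v,s_1),\qquad q_1=f_{b,\iota},$$

$$A_jx=(s_{j-1},s_j),\qquad q_j(s,s')=s^2+s'^2-s\qquad(2\le j\le d).$$

In both cases, for $j>d$ take $H_j=\mathbb R$, $A_j=0$ and $q_j(y)=y^2-1$.

For $\iota=0$, (25) gives $v=b/(2P)$ and $s_1=0$ at every point of $S$. The remaining constraints then force $s_2=\dots=s_{d+1}=0$ in turn. Hence $S=\{(b/(2P),0)\}$ and $\langle e,z_{b,0}\rangle=0$.

For $\iota=1$, consider

$$p=\Big(\frac bP,s_1,\dots,s_{d+1}\Big),\qquad s_j=\frac12P^{-1/2^j}.$$

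The numbers $s_j$ increase with $j$ and are at most $1/2$. They satisfy $s_{j+1}^2=s_j/2$ and $1/P\le2s_1$. Thus $q_j(A_jp)\le0$ for $2\le j\le d$, and

$$\|p\|^2\le(d+3)s_{\max\{d,1\}}\le(d+3)s_{d+1}.$$

Together with (25), this shows that $p\in S$. By (26),

$$\langle e,z_{b,1}\rangle\ge\frac{s_{d+1}}2=\frac14(4n)^{-1/2^{d+1}}\ge\frac18n^{-1/2^{d+1}}.$$

Lemma 4.1 now gives the lower bound.

It remains to check the constants. The $A_j$ are coordinate maps or zero, so (R$_d$) holds with $J=\{1,\dots,d\}$, $\bar p=z$, $\sigma=1$ and $\omega=\sqrt r$. We may take $\gamma=\rho=1$, $\kappa=0$ and $\Lambda=r+1$. For $x_0=0$, the center and radius of $B$ are bounded in terms of $r$. The Lipschitz constants of the constraints on bounded sets are bounded independently of $P$. Hence $D$ and $G$ can be chosen to depend only on $r$. □

**Example 4.2 (proof of Theorem 4.1, part 2)** Let $H=H_1=\ell_2\times\ell_2$, and put

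$$A_1(v,s)=\big(v,(s_k/\sqrt k)_{k\ge1}\big),\qquad c(x)=\|x\|^2-1,\qquad g\equiv u=(0,e_P).$$

Write $H_1=\mathbb R^P\times Y$ by splitting off the first $P$ coordinates of $v$, and take $q_1=f_{b,\iota}$.

For $\iota=0$ we have $S=\{(b/(2P),0)\}$, so $\langle u,z_{b,0}\rangle=0$. For $\iota=1$, the point $p=(b/P,e_P/2)$ satisfies $\|p\|^2\le1/2$ and lies in $S$ by (25). Hence (26) gives $\langle u,z_{b,1}\rangle\ge1/4$. Apply Lemma 4.1. The constants are checked as in Example 4.1. □

Theorems 3.2 and 4.1 thus identify the worst-case order $n^{-1/2^{d+1}}$ over classes with fixed constants and unrestricted dimension. They do not identify the best constant, and individual problems may admit faster convergence.

We next compare with [12]. In Example 4.1 with $d\ge1$ and $\iota=0$, consider the points $(b/(2P),s_1,\dots,s_{d+1})$ with $s_j=\frac12\varepsilon^{1/2^j}$ and $0<\varepsilon\le1$. They violate only the first output constraint. Their distance to $A_1^{-1}(Q_1)$ is $s_1$, and their distance to $S$ is at least $\frac12(2s_1)^{2^{-d}}$. The Hölder exponent $\vartheta$ of these sets is therefore at most $2^{-d}$, so

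$$\frac{\vartheta}{4-2\vartheta}\le\frac1{2^{d+2}-2}<\frac1{2^{d+1}}.$$

Finally, we show that no admissible choice of parameters gives iteration (2) the order $n^{-1/2}$ when $g(z)\ne z$. The notation is that of (2), and the parameter conditions below are among those of [10].

**Proposition 4.1** Let $\{x_n\}$ be generated by (2), where $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$, $0<\rho_n<2$, $\inf_n\theta_n>0$ and $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. If $g(z)\ne z$, then

$$\sum_n\|x_n-z\|^3=\infty.$$

In particular, $\|x_n-z\|$ is not $O(n^{-a})$ for any $a>1/3$.

**Proof** Suppose that the series converges. Then $x_n\to z$, $y_n\to z$, and $g(y_n)-y_n\to v:=g(z)-z\ne0$.

Since $\Delta_nz\in B_n$, we have $\|r_n\|\le\|\Delta_n\|\|y_n-z\|$. The vector subtracted from $y_n$ in (2) therefore has norm

$$O(\|y_n-z\|^3)=O(\|x_n-z\|^3)+o(\alpha_n).$$

It follows that

$$\langle v,x_{n+1}-x_n\rangle\ge\alpha_n\big(\|v\|^2-o(1)\big)-O(\|x_n-z\|^3).$$

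Summation gives $\langle v,x_n\rangle\to\infty$, which contradicts $x_n\to z$. □

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, Vol.8, 1994, pp. 221-239.

[2] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Probl.*, Vol.21, 2005, pp. 2071-2084.

[3] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, *Optim. Lett.*, Vol.14, 2020, pp. 2335-2353.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, Vol.18, 2002, pp. 441-453.

[5] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.*, Vol.20, 2004, pp. 1261-1266.

[6] H. Yu, W. Zhan, F. Wang, The ball-relaxed CQ algorithms for the split feasibility problem, *Optimization*, Vol.67, 2018, pp. 1687-1699.

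[7] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, Vol.28, 2012, 085004.

[8] G.H. Taddele, P. Kumam, P. Sunthrayuth, A.G. Gebrie, Self-adaptive algorithms for solving split feasibility problem with multiple output sets, *Numer. Algorithms*, Vol.92, 2023, pp. 1335-1366.

[9] S. Gebregiorgis, P. Kumam, K. Sitthithakerngkiet, Relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets and fixed-point problem in the class of demicontractive mappings, *Fixed Point Theory Algorithms Sci. Eng.*, 2024, Article 15.

[10] Y. Zhang, Y. Guan, A new algorithm for the split feasibility problem with multiple output sets in Hilbert spaces, 2023.

[11] X. Wang, T.K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026.

[12] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

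[13] A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, A. Titov, Mirror descent and convex optimization problems with non-smooth inequality constraints, arXiv:1710.06612.

[14] B. Grimmer, D. Li, Some primal-dual theory for subgradient methods for strongly convex optimization, arXiv:2305.17323.

[15] B.T. Polyak, A general method of solving extremum problems, *Soviet Math. Dokl.*, Vol.8, 1967, pp. 593-597.

[16] D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.*, Vol.6, 1956, pp. 1-8.

[17] A. Nemirovski, Orth-method for smooth convex optimization (in Russian), *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, No.2, 1982.

[18] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[19] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

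[20] T. Wang, J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization*, Vol.31, 1994, pp. 1-12.

[21] Error bound for convex inequality systems via error-bound residual functions, preprint, arXiv:2612.36997.

[22] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[23] G. Braun, C. Guzmán, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory*, Vol.63, 2017, pp. 4709-4724.

[24] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
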